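# Settling Time and Overshoot of Neighbor Selection in Directed Networks of Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing links can greatly accelerate a leader-follower network of single integrators. This paper examines what neighbor selection can achieve for identical linear agents with a fixed coupling matrix and bounded total gain. Suppose that the agent has an undamped mode and that small gains stabilize it at a rate proportional to the gain. Consider any directed network whose farthest agent is $D$ hops from the input, and any $\kappa$ between a constant multiple of $\log D$ and $D$. We prove that the least settling time among static weightings with overshoot at most $e^\kappa$ is $\Theta(D^\alpha/\kappa^{\alpha-1})$. Here $\alpha=2-2\psi/\pi$, where $\psi$ is the half-angle of the agent's synchronization region at the origin. Every $\alpha\in[1,2]$ occurs, and an explicitly weighted spanning tree attains the bound. If small gains destabilize the agent, every stabilizing static weighting has overshoot exponential in $D$. Switching removes both limitations when the agent has no exponentially growing mode and some admissible gain stabilizes it: periodic on/off selection then gives polynomial overshoot and the optimal settling time $\Theta(D)$.

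## 1. Introduction

The speed at which a diffusively coupled network follows an external input depends strongly on its links. Pan, Shao, Mesbahi, Li and Xi [1], extending [2], showed that a directed network of single integrators converges faster when each agent follows only its slower neighbors (the FSN rule). They also used the rule to extract directed spanning trees, which they regard as the most efficient structures for propagating information. They left general agent dynamics and time-varying structures open.

For general agents, asymptotic convergence is decided by whether the Laplacian eigenvalues lie in a synchronization region [3]. By eigenvalue criteria, directed trees are again optimal [4]. Their Laplacians, however, can have large Jordan blocks, which affect the transient [5]. The largest error of a single-integrator network never grows, whereas agents with inertia can amplify an error at every hop. The question is therefore *how much acceleration neighbor selection can provide at a given overshoot, and which structure provides it.*

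The closest results concern vehicle strings. Predecessor following with two integrators amplifies disturbances exponentially [6]. So does any path network of such agents whose Laplacian eigenvalues stay away from zero [7], and related limitations hold for heterogeneous strings [8]. On general graphs, high-order consensus can lose stability as the network grows [9]. Exponential amplification can be avoided by redesigning the controllers [10, 11]. Here the controller is fixed, as in [1], and the optimization is over all weightings of an arbitrary directed network.

*Contributions.* First, for agents that are stabilized at a linear rate by small gains, we determine the optimal trade-off between settling time and overshoot up to constant factors (Theorem 1). It covers overshoots from a sufficiently large polynomial in the depth $D$ up to $e^D$. The network enters only through $D$, and the exponent is set by one angle. Second, we treat agents that small gains destabilize, and, up to a factor $\kappa$, all remaining stabilizable agents with a single coupling channel (Theorem 2). Third, for stabilizable agents without exponentially growing modes, we show that periodic selection achieves linear settling time with polynomial overshoot (Theorem 3).

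In the setting of Theorem 1, these results confirm the efficiency of spanning trees: no network with cycles beats the best weighted tree by more than a constant factor. When $\alpha>1$, however, the weights must span many scales, and a tree with weights bounded below has exponential overshoot. For such agents, switching is polynomially faster than any static selection at polynomial overshoot.

Several tools are classical. Resolvent estimates for transients are developed in [12]. An exponent of the form $2-2\psi/\pi$ appears in Szegő's version of Markov's inequality at a corner [13]. Our ordering of the weights is in the spirit of the stable orderings of Chebyshev and Leja points [14, 15].

Notation is fixed in §2, and §3 gives an example. Static selection is examined in §4 and switching selection in §5, followed by concluding remarks in §6.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\mathbf 1$ for the all-ones vector, and $\mathrm i$ for the imaginary unit. The positive constants $c,C$ may change between occurrences. They depend only on the agent $(A,H)$ defined below, and never on the network.

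### 2.2 Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ agents, where $(i,j)\in\mathcal E$ means that $i$ may listen to $j\ne i$. The leaders $\mathcal V_{\rm L}\subset\mathcal V$ also have a link to the input. The *depth* of an agent is the number of links on a shortest path from the input to it, so leaders have depth one. The largest depth is $D$.

A *selection* assigns weights $w_{ij}\ge0$ to the edges and $\delta_i\ge0$ to the input links, subject to
$$\delta_i+\sum_j w_{ij}\le1\qquad(i\in\mathcal V).$$
Absent links have weight zero. A selection is *static* if its weights are constant in time. Its perturbed Laplacian $L$ has entries $L_{ii}=\delta_i+\sum_jw_{ij}$ and $L_{ij}=-w_{ij}$. Thus $L\mathbf 1=\boldsymbol\delta$, and $P=I-L$ is nonnegative with $\|P\|\le1$. By the Perron–Frobenius theorem, $L$ has the real eigenvalue $\lambda_1=1-\rho(P)\in[0,1]$.

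### 2.3 Leader-follower Networks

Fix $A,H\in\mathbb R^{d\times d}$. The input satisfies $\dot u=Au$, and
$$\dot x_i=Ax_i+\sum_jw_{ij}H(x_j-x_i)+\delta_iH(u-x_i).$$
The continuous-time model of [1] is $A=0$, $H=1$. A gain budget other than one is absorbed by scaling $H$. The errors $e_i=x_i-u$ obey
$$\dot e=\mathcal Ae,\qquad \mathcal A=I\otimes A-L\otimes H. \tag{1}$$

**Definition 1.** Let $\Phi(t,t')$ be the transition matrix of (1). The *overshoot* is $\Gamma=\sup_{t\ge t'}\|\Phi(t,t')\|$. The *settling time* $\tau$ is the least number such that $\|\Phi(t,t')\|\le1/2$ whenever $t-t'\ge\tau$. A selection is *stabilizing* if $\tau<\infty$. We write $\tau^*(\kappa)$ for the infimum of $\tau$ over static selections with $\Gamma\le e^\kappa$.

For $\lambda\in\mathbb C$, let $a(\lambda)$ be the largest real part of an eigenvalue of $A-\lambda H$. The *synchronization region* is $\{\lambda:a(\lambda)<0\}$. A static selection is stabilizing exactly when this region contains the spectrum of $L$.

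## 3. A Motivational Example

Consider oscillators $\ddot y_i+y_i=f_i$, where $f_i$ is the weighted sum of relative positions and relative velocities. Place them on a bidirectional path of $n$ agents, with a leader at one end and all weights $1/2$.

The matrix $L$ is symmetric, and its modes satisfy $\ddot y+\lambda\dot y+(1+\lambda)y=0$. Each mode has nonincreasing energy, and $\lambda_1=\Theta(n^{-2})$. This gives the first row below. The FSN rule leaves a directed path, and the other rows follow from §4 and §5.

| Selection | Overshoot | Settling time |
|---|---|---|
| Original path | $O(\sqrt n)$ | at least $cn^2$ |
| FSN network | $e^{\Theta(n)}$ | $\Theta(n)$ |
| Best static selection at overshoot $n^C$ | at most $n^{C}$ | $\Theta(n^{3/2}/\sqrt{\log n})$ |
| Periodic selection | at most $n^{C}$ | $\Theta(n)$ |

Two assumptions are in force throughout.

**Assumption 1.** Every agent is reachable from the input, and $D\ge3$.

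**Assumption 2.** $a(0)\ge0$, and $a(w_*)<0$ for some $w_*\in(0,1]$.

If $a(0)<0$, no coupling is needed. Otherwise the second condition is necessary for a stabilizing static selection to exist, because $\lambda_1$ is real.

## 4. Static Leader-follower Networks

### 4.1 Synchronization Region Analysis

On the real axis, $a$ is continuous and semialgebraic. It cannot vanish on an interval. Otherwise the polynomial $\det\big((A-wH)\otimes I+I\otimes(A-wH)\big)$ would vanish identically in $w$, which is impossible at $w_*$. Hence every agent falls into exactly one of the following classes.

**Definition 2.** The agent is *regular* if $a(w)\le-cw$ for all small $w>0$. It is *fragile* if $a(w)>0$ for all small $w>0$. It is *borderline* if $a(w)=-\Theta(w^q)$ as $w\downarrow0$, for some $q>1$.

Set $\eta=1/d$.

**Lemma 1.** *For a regular agent there is $\psi\in[0,\pi/2]$ such that the following hold for small $\lambda\ne0$.*

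(i) *If $\psi+C|\lambda|^\eta\le|\arg\lambda|\le\pi/2$, then $a(\lambda)\ge|\lambda|^2$.*

(ii) *If $\psi>0$, then $a(\lambda)=-\mu(\lambda)+O(|\lambda|^{1+\eta})$. Here $\mu$ is a minimum of finitely many real-linear functions, and $\mu(\lambda)\ge c|\lambda|(\psi-|\arg\lambda|)$ for $|\arg\lambda|\le\psi$.*

*Proof.* Continuity gives $a(0)=0$. The eigenvalues of $A-\lambda H$ that approach the imaginary axis have Puiseux expansions [16, Ch. II]
$$s(\lambda)=\mathrm i\omega+b\lambda^p+O(|\lambda|^{p+\eta}),$$
and every determination of $\lambda^p$ occurs. Regularity excludes constant branches, so $b\ne0$, and it forces $p\le1$. If the reduced denominator of $p$ were at least three, some determination would have positive real part for $\lambda>0$. Hence $p\in\{1/2,1\}$.

Suppose that some branch has $p=1/2$. Since both signs occur, $b$ is purely imaginary, and
$$a(\lambda)\ge|b||\lambda|^{1/2}\sin(|\arg\lambda|/2)-C|\lambda|^{1/2+\eta}.$$
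This gives (i) with $\psi=0$.

Otherwise all branches have the form $\mathrm i\omega_j-r_j\lambda+O(|\lambda|^{1+\eta})$ with $\operatorname{Re}r_j>0$. The set of the $r_j$ is closed under conjugation. Put
$$\mu(\lambda)=\min_j\operatorname{Re}(r_j\lambda),\qquad\psi=\frac\pi2-\max_j|\arg r_j|.$$
Then (ii) holds. An $r_j$ of extreme argument gives $-\mu(\lambda)\ge c|\lambda|\sin(|\arg\lambda|-\psi)$ for $\psi\le|\arg\lambda|\le\pi/2$, which proves (i). ∎

**Definition 3.** The *exponent* of a regular agent is $\alpha=2-2\psi/\pi$.

**Remark 1.** Single integrators have $\alpha=1$. Double integrators with positive position and velocity gains have $\alpha=2$. The oscillator with characteristic equation $s^2+1+\lambda(k_1+k_2s)=0$, $k_2>0$, has $r_j=(k_2\pm\mathrm ik_1)/2$. Therefore
$$\alpha=1+\frac2\pi\arctan\frac{|k_1|}{k_2}.$$
Every exponent in $[1,2]$ thus occurs, and the example of §3 has $\alpha=3/2$.

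### 4.2 Convergence Time Analysis of Arbitrary Selections

Fix a stabilizing static selection. Then $\lambda_1>0$. Let $T_i=[L^{-1}\mathbf 1]_i$ and $T=\max_iT_i=\|L^{-1}\|$. We call $T$ the *diffusion time*, since it measures the speed of single integrators on the selected network. We first bound $T$ below in terms of the overshoot, and then bound $\tau$ below in terms of $T$.

**Lemma 2.** *Let agent $i$ have depth $k$, and put $F_i(z)=[(zI+L)^{-1}\boldsymbol\delta]_i$. Then $T_i\ge k$, and*
$$|F_i(z)|\le(1+\operatorname{Re}z)^{-k}\quad(\operatorname{Re}z\ge0),\qquad F_i(z)\ge e^{-zT_i}\quad(z>-\lambda_1).$$

*Proof.* In both ranges, $F_i(z)=\sum_{m\ge1}p_m(1+z)^{-m}$ with $p_m=[P^{m-1}\boldsymbol\delta]_i\ge0$. We have $p_m=0$ for $m<k$. Moreover, $\sum p_m=[L^{-1}\boldsymbol\delta]_i=1$ and $\sum mp_m=[L^{-2}\boldsymbol\delta]_i=T_i$. The first two claims follow. Jensen's inequality gives $F_i(z)\ge(1+z)^{-T_i}\ge e^{-zT_i}$. ∎

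**Lemma 3.** *If $s$ is an eigenvalue of $A-\lambda H$ but not of $\mathcal A$, then $L-\lambda I$ is invertible and*
$$\|(L-\lambda I)^{-1}\|\le\|H\|\,\|(sI-\mathcal A)^{-1}\|.$$
*In particular, $\|(L-\lambda I)^{-1}\|\le\Gamma\|H\|/a(\lambda)$ whenever $a(\lambda)>0$.*

*Proof.* Let $(A-\lambda H)v=sv$ with $v\ne0$. For every $y\in\mathbb C^n$,
$$(sI-\mathcal A)(y\otimes v)=(L-\lambda I)y\otimes Hv.$$
Taking norms proves the first claim. For the second, use $(sI-\mathcal A)^{-1}=\int_0^\infty e^{-st}e^{t\mathcal A}dt$. ∎

**Lemma 4.** *For a regular agent and any $\kappa\ge\max(\log\Gamma,\log D)$, one has $T\ge cD^\alpha/\kappa^{\alpha-1}$.*

*Proof.* Let $F=F_i$ for an agent of depth $D$. Consider small $z\ne0$ with
$$|\arg z|\le\alpha\pi/2-C|z|^\eta. \tag{2}$$
If $\operatorname{Re}z\ge0$, then $|F(z)|\le1$. Otherwise Lemma 1(i) and Lemma 3 apply to $\lambda=-z$. Thus $F$ has no pole at $z$, and $|z^2F(z)|\le C_0\Gamma$ for a constant $C_0\ge1$.

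On the half-disc $\operatorname{Re}\zeta>0$, $|\zeta|\le r_0$, define $\chi(\zeta)=\zeta^\alpha\exp(-\zeta^{\eta/2})$. Then $|\chi(\zeta)|\le|\zeta|^\alpha$ and
$$\arg\chi(\zeta)=\alpha\arg\zeta-|\zeta|^{\eta/2}\sin\big(\tfrac\eta2\arg\zeta\big).$$
For a sufficiently small constant $r_0$, every $\chi(\zeta)$ satisfies (2). Hence
$$V=\log|\chi^2F(\chi)|-\log(C_0\Gamma)$$
is subharmonic and nonpositive on the half-disc.

On the arc $|\zeta|=r_0$, $|\arg\zeta|\le\pi/8$, we have $\operatorname{Re}\chi\ge c$. Lemma 2 gives $V\le-cD$ there. By reflection of the Poisson kernel, this arc has harmonic measure at least $cx$ from a real point $x\in(0,r_0/2]$. The maximum principle gives $V(x)\le-cDx$. Since $x^\alpha/e\le\chi(x)\le x^\alpha$, the lower bound in Lemma 2 yields
$$cDx\le\log\Gamma+Tx^\alpha+4\log(1/x)+C. \tag{3}$$

Take $x=K\kappa/D$ for a large constant $K$. If $x\le r_0/2$, then $\log(1/x)\le\kappa$, and (3) gives $Tx^\alpha\ge\kappa$. If $x>r_0/2$, then $\kappa\ge cD$, and the claim follows from $T\ge D$. ∎

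Agents with inertia can transmit waves, so it is not evident that the diffusion time limits their settling time. The next lemma shows that it does. The idea is that the product of the slow modes of an agent behaves like a single integrator.

**Lemma 5.** *If $a(0)=0$, then $T\le C\tau$.*

*Proof.* Let $m\ge1$ be the number of imaginary eigenvalues of $A$, counted with multiplicity. Let $M_t(\lambda)$ be the sum of the principal $m\times m$ minors of $e^{t(A-\lambda H)}$. It is entire in $\lambda$, and
$$M_t(\lambda)=\sum_{|J|=m}\exp\Big(t\sum_{j\in J}s_j(\lambda)\Big),$$
where $s_1,\dots,s_d$ are the eigenvalues of $A-\lambda H$.

After a permutation of coordinates, the blocks of $e^{t\mathcal A}$ are the entries of $e^{t(A-\lambda H)}$ evaluated at $\lambda=L$. Consequently,
$$\|M_t(L)\|\le d^m\|e^{t\mathcal A}\|^m. \tag{4}$$

For small $\lambda$, the sum of the $m$ eigenvalues near the imaginary axis is holomorphic. Since $A,H$ are real, it equals $-b\lambda+O(|\lambda|^2)$ with $b$ real. Every other sum of $m$ eigenvalues has real part at most $-c$. Therefore $G(\lambda)=e^{bt\lambda}M_t(\lambda)$ satisfies
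$$|G(0)-1|\le Ce^{-ct},\qquad|G(\lambda)|\le Ce^{Ct|\lambda|^2}$$
on a fixed small disc. The second bound also holds outside that disc, because there $|b\lambda|+|s_j(\lambda)|\le C|\lambda|^2$. Cauchy's estimate on $|\lambda|=\sqrt{k/t}$ bounds the Taylor coefficients:
$$|G_k|\le C(Ct/k)^{k/2}\qquad(k\ge1).$$

Let $N$ be a Poisson variable with mean $\theta$. Then $e^{-\theta L}=\mathbb E[P^N]$ and $Le^{-\theta L}=\mathbb E[(1-N/\theta)P^N]$. It follows that $\|e^{-\theta L}\|\le1$ and $\|Le^{-\theta L}\|\le\theta^{-1/2}$. Splitting $\theta$ into $k$ equal parts gives $\|L^ke^{-\theta L}\|\le(k/\theta)^{k/2}$. For $\theta=Kt$, with a large constant $K\ge b$, we obtain
$$\|(G(L)-G(0)I)e^{-\theta L}\|\le C\sum_{k\ge1}(C/K)^{k/2}\le\tfrac18. \tag{5}$$

Since $\|\mathcal A\|\le C$, we have $\tau\ge c$. Choose $t=K'\tau$ for a large constant integer $K'$. Then $|G(0)|\ge1/2$, and (4) gives
$$\|G(L)e^{-\theta L}\|=\|M_t(L)e^{-(\theta-bt)L}\|\le d^m2^{-mK'}\le\tfrac18.$$
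With (5), this yields $\|e^{-\theta L}\|\le1/2$. Hence $T\le\int_0^\infty\|e^{-rL}\|dr\le2\theta=2KK'\tau$. ∎

### 4.3 Distributed Construction of a Weighted Spanning Tree

For $k=\sum_jb_j2^j$ in binary, let $\theta_k=\sum_jb_j2^{-j-1}$ be the $k$th van der Corput point. We define a profile $g:\mathbb R/\mathbb Z\to[0,1]$ as follows. If $\alpha=2$, let $g(\theta)=\sin^2\pi\theta$. If $\alpha<2$, let
$$g=y^\beta,\qquad y=\frac{x+x^{1+\eta}}2,\qquad x=2\operatorname{dist}(\theta,\mathbb Z),$$
where $\beta=\alpha$ for $\alpha>1$, and $\beta=1/(1+\eta)$ for $\alpha=1$.

**Algorithm 1 (Weighted spanning tree).** The parameters are a small constant $\varepsilon=\varepsilon(A,H)\in(0,1/2]$ and a target rate $\nu\in[D^{-2},1]$.

1. Each agent obtains its depth $k$ by counting hops from the input.
2. A leader keeps only its input link. Any other agent keeps one link to a neighbor of depth $k-1$.
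3. The retained link receives the weight $w_k=\varepsilon\big(\nu+g(\theta_k)\big)$.

The ordering $\theta_k$ makes every run of consecutive depths sample the profile evenly. To quantify this, for a continuous real function $f$ on $\mathbb R/\mathbb Z$ define the seminorm
$$[f]=\max_I\Big|\sum_{k\in I}f(\theta_k)-|I|\int_0^1f\Big|,$$
where $I$ ranges over integer intervals in $\{1,\dots,D\}$.

**Lemma 6.** (i) *$[f]\le C\operatorname{Var}(f)\log D$, where $\operatorname{Var}$ is total variation.*

(ii) *Let $\xi=(2-\zeta-\zeta^{-1})/4$, where $|\zeta|\ge1+h$ and $0<h\le1$. Then $f=\log|\sin^2\pi\theta-\xi|$ satisfies*
$$\int_0^1f=\log(|\zeta|/4),\qquad[f]\le C\log(D/h).$$
*For $\xi=-b$ with $0<b\le1$, one may take $h=\sqrt b$, and $\log|\zeta|\le2\sqrt b$.*

*Proof.* Let $N=2^J$ be the least power of two exceeding $D$. On a dyadic block $\{l2^j,\dots,(l+1)2^j-1\}$, the points $\theta_k$ are equally spaced on the circle. Both $I$ and its complement in $\{0,\dots,N-1\}$ are disjoint unions of at most $2J$ such blocks. On each block, the sum of $f-\int f$ has modulus at most $\operatorname{Var}(f)$. This proves (i).

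The product of $|1-e^{2\pi\mathrm i\theta_k}/\zeta|$ over a block of size $2^j$ is $|1-\omega\zeta^{-2^j}|$ for some $|\omega|=1$. It therefore lies in $[h/2,2]$. Hence the products over $I$ and over its complement are at most $4^J$. The full product is at least $h/2$, so the product over $I$ is at least $4^{-J}h/2$. Now use
$$|\sin^2\pi\theta-\xi|=\frac{|\zeta|}4\,\big|1-e^{2\pi\mathrm i\theta}/\zeta\big|\,\big|1-e^{2\pi\mathrm i\theta}/\bar\zeta\big|,$$
where the logarithms of the last two factors have mean zero. For $\xi=-b$, we have $\zeta=(\sqrt b+\sqrt{1+b})^2$. ∎

**Lemma 7.** *For a regular agent and sufficiently small $\varepsilon$, Algorithm 1 gives*
$$\|e^{t\mathcal A}\|\le\exp\big(C_1(\log D+D\nu^{1/\alpha})-c\nu t\big)\qquad(t\ge0),$$
*where $C_1\ge1$ depends only on the agent.*

*Proof.* For any contour surrounding the spectrum of $L$,
$$e^{t\mathcal A}=\frac1{2\pi\mathrm i}\oint(\lambda I-L)^{-1}\otimes e^{t(A-\lambda H)}\,d\lambda. \tag{6}$$
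On the tree, each row of $(L-\lambda I)^{-1}$ has at most $D$ nonzero entries. Each has the form
$$\frac1{w_k}\prod_{l=k}^{k'}\frac{w_l}{w_l-\lambda}. \tag{7}$$

Write $\lambda=\varepsilon(\nu+\xi)$, and put $U(\xi)=\int_0^1\log|1-\xi/g(\theta)|\,d\theta$. We construct a contour $\mathcal C$ of bounded length around $[0,1]$ such that:

- (a) $a(\varepsilon(\nu+\xi))\le-c\nu$ for $\xi\in\mathcal C$;
- (b) $U(-\nu)-U(\xi)\le C\nu^{1/\alpha}$ for $\xi\in\mathcal C$;
- (c) $[\log|g-\xi|]\le C\log D$ for $\xi\in\mathcal C\cup\{-\nu\}$.

These suffice. The factors in (7) have modulus $(g(\theta_l)+\nu)/|g(\theta_l)-\xi|$. Thus (b), (c) and $w_k\ge\varepsilon D^{-2}$ bound the resolvent by $\exp(C\log D+CD\nu^{1/\alpha})$. Schur triangularization and (a) give
$$\|e^{t(A-\lambda H)}\|\le C(1+t)^{d-1}e^{-c\nu t}\le C\nu^{1-d}e^{-c\nu t/2}.$$
The lemma then follows from (6).

*Case 1: $\alpha=2$.* Let $\mathcal C$ be the ellipse $\xi=(2-\zeta-\zeta^{-1})/4$, $|\zeta|=1+h$. It lies within distance $h$ of $[0,1]$. Choose $\varepsilon$ so that $a(w)\le-cw$ on $(0,2\varepsilon]$. Eigenvalues are Hölder continuous with exponent $1/d$ on bounded sets of matrices [17, Ch. IV]. Hence (a) holds when $h$ is a small constant times $\nu^d$. Lemma 6(ii) gives (c). It also gives $U(\xi)=\log|\zeta|\ge0$ and $U(-\nu)\le2\sqrt\nu$, which proves (b).

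*Case 2: $\alpha<2$.* Now $\psi>0$. Let $\mathcal C$ be the boundary of
$$\{|\xi|<c_0\nu\}\ \cup\ \{|\xi|<3,\ |\arg\xi|<\psi-\gamma|\xi|^\eta\}.$$
Here $c_0\le1$ is chosen so that $|\mu(\xi)|\le\mu(1)\nu/2$ for $|\xi|=c_0\nu$. The constant $\gamma\le\psi/6$ is fixed in the proof of (b), and $\varepsilon$ is chosen last. The contour consists of an inner arc, an outer arc and two sides. Off the outer arc, $|\arg\xi|\ge\psi/2$. We shall use
$$|1-ve^{\mathrm i\vartheta}|\ge(1+v)\sin(\psi/4)\qquad(v\ge0,\ \psi/2\le|\vartheta|\le\pi). \tag{8}$$

*Proof of (a).* Since $\mu$ is superadditive, Lemma 1(ii) gives
$$a(\varepsilon(\nu+\xi))\le-\varepsilon\mu(1)\nu-\varepsilon\mu(\xi)+C\varepsilon^{1+\eta}\big(\nu+|\xi|^{1+\eta}\big).$$
On the sides and the outer arc, $\mu(\xi)\ge c\gamma|\xi|^{1+\eta}$. On the inner arc, $\mu(\xi)\ge-\mu(1)\nu/2$ and $|\xi|\le\nu$. Thus (a) holds for small $\varepsilon$.

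*Proof of (b).* From $g\ge(x/2)^\beta$ we obtain
$$U(-r)\le Cr^{1/\alpha}\qquad(r>0). \tag{9}$$
For $\alpha>1$ this follows by scaling the integral, and for $\alpha=1$ from $\int1/g<\infty$.

By (8), both $\log|1-ve^{\mathrm i\vartheta}|$ and its $\vartheta$-derivative have modulus at most $C\log(1+v)$. Hence (9) gives $U(\xi)\ge-C\nu^{1/\alpha}$ on the inner arc. On the outer arc, $U(\xi)\ge0$. On the sides, with $r=|\xi|$, the derivative bound gives
$$U(\xi)\ge U(re^{\mathrm i\psi})-C\gamma r^{\eta+1/\alpha}.$$
It remains to prove
$$U(re^{\mathrm i\psi})\ge cr^{\eta+1/\alpha}\qquad(0<r\le3), \tag{10}$$
since a small $\gamma$ then makes $U\ge0$ on the sides.

If $\alpha=1$, the integrand $\log|1-\mathrm ir/g|$ is nonnegative. It is at least $\frac12\log2$ on the set $\{g\le r\}$, whose measure is at least $\min(1,r^{1+\eta})$. This proves (10).

If $\alpha>1$, put $Q(y)=\log|1-re^{\mathrm i\psi}y^{-\alpha}|$. Apply the identity
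$$\int_0^\infty\log(1+zy^{-\alpha})\,dy=\frac{\pi z^{1/\alpha}}{\sin(\pi/\alpha)}\qquad(|\arg z|<\pi)$$
at $z=-re^{\mathrm i\psi}=re^{-\mathrm i\alpha\pi/2}$. Its real part gives $\int_0^\infty Q=0$. The function $Q$ is positive below $y_0=(r/(2\cos\psi))^{1/\alpha}$ and negative above it. Also $Q\ge c$ on $(0,y_0/4]$.

For uniform $\theta$, the variable $y$ has the nonincreasing density $\varrho(y)=2/(1+(1+\eta)x^\eta)$ on $[0,1]$, extended by zero. Therefore
$$U(re^{\mathrm i\psi})=\int_0^\infty Q(y)\big(\varrho(y)-\varrho(y_0)\big)\,dy,$$
and the integrand is nonnegative. If $y_0\le1$, then $x/2\le y\le x$ implies $\varrho(y)-\varrho(y_0)\ge cy_0^\eta$ for $y\le y_0/4$. The integral is then at least $cy_0^{1+\eta}\ge cr^{\eta+1/\alpha}$. If $y_0>1$, the interval $(0,1/4]$ contributes a positive constant. This proves (10).

*Proof of (c).* Write $f_1\sim f_2$ if $\operatorname{Var}(f_1-f_2)\le C$, and let $r=|\xi|\ge c_0\nu$. If $r\ge1$, then $|g-\xi|\ge c$, so $\log|g-\xi|\sim0$ and Lemma 6(i) applies.

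If $r<1$, choose $\theta'\in(0,1/2)$ with $g(\theta')=r$. By symmetry it suffices to consider $\theta\in[0,1/2]$. By (8), $\log|g-\xi|-\log\max(g,r)$ is a uniformly Lipschitz function of the unimodal quantity $\min(g/r,r/g)$. Thus
$$\log|g-\xi|\sim\log g(\max(\theta,\theta')).$$
The same argument gives
$$\log(\sin^2\pi\theta+\sin^2\pi\theta')\sim2\log\sin(\pi\max(\theta,\theta')).$$
Finally, $\log g-\beta\log\sin\pi\theta$ is bounded and increasing on $(0,1/2]$. Hence
$$\log|g-\xi|\sim\tfrac\beta2\log(\sin^2\pi\theta+\sin^2\pi\theta').$$
Since $\sin\pi\theta'\ge r^{1/\beta}\ge cD^{-4}$, the two parts of Lemma 6 give (c). ∎

### 4.4 Optimal Performance of Static Neighbor Selection

**Theorem 1 (Settling time and overshoot).** *Let the agent be regular, with exponent $\alpha$. For every network of depth $D$ and every $\kappa$ with $2C_1\log D\le\kappa\le D$,*
$$c\,\frac{D^\alpha}{\kappa^{\alpha-1}}\ \le\ \tau^*(\kappa)\ \le\ C\,\frac{D^\alpha}{\kappa^{\alpha-1}}.$$
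*The upper bound is attained by Algorithm 1. Moreover, the supremum of the rates $\sigma$ for which some static selection satisfies $\|e^{t\mathcal A}\|\le e^{\kappa-\sigma t}$ for all $t\ge0$ is $\Theta((\kappa/D)^\alpha)$.*

*Proof.* Lemmas 4 and 5 give the lower bound. For the upper bound, take $\nu=(\kappa/(2C_1D))^\alpha\in[D^{-2},1]$. Lemma 7 gives $\|e^{t\mathcal A}\|\le e^{\kappa-c\nu t}$, so $\Gamma\le e^\kappa$ and $\tau\le C\kappa/\nu$.

This also achieves the stated rate. Conversely, a rate $\sigma>0$ implies $\tau^*(\kappa)\le(\kappa+1)/\sigma$, and the lower bound gives $\sigma\le C(\kappa/D)^\alpha$. ∎

**Corollary 1 (Acyclic selections).** *Let the agent be regular with $\alpha>1$. Consider a stabilizing static acyclic selection whose nonzero weights are at least $w_0$, and whose longest path from the input has $\Lambda$ links. Then*
$$\max(\log\Gamma,\log D)\ge c\,(w_0D^\alpha/\Lambda)^{1/(\alpha-1)}.$$

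*Proof.* By the equation $L(T_i)_i=\mathbf 1$, each $T_i$ exceeds a weighted average over the selected neighbors of $i$ by at most $1/w_0$, with the input counted as zero. Hence $T\le\Lambda/w_0$. Apply Lemma 4. ∎

**Remark 2.** FSN networks are acyclic, so Corollary 1 applies to them. For a spanning tree, take the tree itself as the network, so that $\Lambda=D$. At fixed $w_0$, its overshoot is then exponential in its height. This includes the trees of [1] with their inherited weights. Step 3 of Algorithm 1 repairs any such tree, with $D$ replaced by its height.

We now turn to the other two classes.

**Theorem 2 (Fragile and borderline agents).**

(i) *For a fragile agent, every stabilizing static selection has $\Gamma\ge ce^{cD}$. For every agent, a shortest-path tree with all weights $w_*$ has $\Gamma\le e^{CD}$ and $\tau\le CD$.*

(ii) *For a borderline agent with $\operatorname{rank}H=1$, and $C\log D\le\kappa\le D$,*
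$$c(D/\kappa)^{2q}\le\tau^*(\kappa)\le C\kappa(D/\kappa)^{2q}.$$

*Proof.* (i) Choose $w_1>0$ with $a>0$ on $(0,w_1]$. Stability forces $\lambda_1>w_1$. For an agent of depth $D$, Lemmas 2 and 3 give
$$e^{w_1D}\le F_i(-w_1)\le\Gamma\|H\|/a(w_1).$$
For the uniform tree, apply (6) and (7) on a small circle about $w_*$. This gives $\|e^{t\mathcal A}\|\le e^{CD-ct}$.

(ii) Since $H$ has rank one, $\det(sI-A+\lambda H)=\det(sI-A)+\lambda N(s)$ for a polynomial $N$. By Assumption 2, $N$ does not vanish at an imaginary eigenvalue of $A$. An imaginary eigenvalue of multiplicity $m$ therefore has Puiseux exponent $1/m$.

The agent is neither fragile nor regular. So some branch has a purely imaginary leading coefficient and exponent $1/2$ or $1$. In the latter case, that branch and its conjugate give $a(\lambda)\ge c|\operatorname{Im}\lambda|-C|\lambda|^2$. In both cases Lemma 1(i) holds with $\psi=0$. This is the only consequence of regularity used in Lemma 4, so $\Gamma\le e^\kappa$ implies $T\ge cD^2/\kappa$.

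For the lower bound we may assume $\tau\le D^{2q}$. From $\|e^{t\mathcal A}\|\le2\Gamma\,2^{-t/\tau}$ we get $\|(sI-\mathcal A)^{-1}\|\le C\tau\Gamma$ for $\operatorname{Re}s\ge-1/(2\tau)$. Also $a(w)\ge-1/(2\tau)$ for $0\le w\le w_1:=c\tau^{-1/q}$. Lemma 3 shows that $\lambda_1>w_1$, and Lemma 2 then gives $e^{w_1T}\le C\tau\Gamma$. Thus $T\le C\kappa\tau^{1/q}$, and the lower bound follows.

For the upper bound, repeat Case 1 of Lemma 7 with $h=c\nu^{qd}$. The decay rate becomes $c\nu^q$, and the prefactor keeps its form. Take $\nu=c(\kappa/D)^2$. ∎

## 5. An Extension to Switching Networks

We now allow piecewise continuous weights. Definition 1 is uniform in the starting time, so a schedule cannot rely on knowing when an error is introduced. The next algorithm only turns links on and off. It keeps $O(\log D)$ consecutive depths active and moves this window away from the input.

**Algorithm 2 (Periodic neighbor selection).** The parameters are large constants $h$ and $M$. Set $\ell=M\log D$, $\Pi=hD+\ell$ and $t_k=(k-1)h$.

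1. Construct the tree in steps 1 and 2 of Algorithm 1.
2. An agent of depth $k$ gives its link the weight $w_*$ when $t\bmod\Pi\in[t_k,t_k+\ell)$, and zero otherwise.

**Theorem 3 (Switching selection).**

(i) *Every selection, static or not, has $\tau\ge cD$ and $\Gamma\ge\frac34e^{c\,a(0)D}$.*

(ii) *If $a(0)=0$, Algorithm 2 has $\tau\le CD$ and $\Gamma\le D^C$.*

*Proof.* (i) Let $Av=sv$, with $\|v\|=1$ and $\operatorname{Re}s=a(0)$. Start from $e(0)=\mathbf 1\otimes v$. Complex initial values are allowed, since the norm of a real matrix is the same over $\mathbb C$.

Let $Y_k(t)$ be the maximum of $\|e_i(t)-e^{st}v\|$ over agents of depth at least $k$. Then $Y_1(t)\le2e^{Ct}$. For $k\ge2$, these agents have no input link, and their neighbors have depth at least $k-1$. Hence $Y_k(t)\le C\int_0^tY_{k-1}$, and
$$Y_D(t)\le2e^{Ct}\frac{(Ct)^{D-1}}{(D-1)!}\le\frac14\qquad(t\le cD).$$
Thus $\|\Phi(t,0)\|\ge\frac34e^{a(0)t}$ for $t\le cD$, which proves both bounds.

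(ii) Choose $K\ge1$ and $\sigma>0$ with $\|e^{t(A-w_*H)}\|\le Ke^{-2\sigma t}$. Choose $h$ so that
$$e^{\sigma h}\ge\max(1+6K,\ 2K\|H\|/\sigma).$$
Since $a(0)=0$, the free drift $R=\max_{0\le t\le\Pi}\|e^{tA}\|$ is at most $C(1+\Pi)^{d-1}$. We can therefore choose $M$, independently of $D$, so that
$$12KDR^2\le e^{\sigma\ell/2}. \tag{11}$$

Start at $t'\in[0,\Pi)$ with $\|e(t')\|\le1$. Along any path of the tree, index the errors by depth, put $e_0=0$, and let $v_k=e_k-e_{k-1}$. Let $b_k(t)\in\{0,1\}$ indicate that depth $k$ is active, with $b_0=0$. Then
$$\dot v_k=(A-b_kw_*H)v_k+b_{k-1}w_*Hv_{k-1}. \tag{12}$$

Set $B=6KR$ if $t'=0$, and $B=6KRe^{\sigma\ell}$ otherwise. We prove by induction on $k$ that, for $t\in[t',\Pi]$,
$$\|v_k(t)\|\le\begin{cases}Be^{-\sigma(t-t_k)},&t_k\le t\le t_k+\ell,\\ RBe^{-\sigma\ell},&t\ge t_k+\ell.\end{cases} \tag{13}$$

After time $t_k+\ell$, depths $k$ and $k-1$ are both inactive, so $\dot v_k=Av_k$. If $t'>t_k+\ell$, this proves (13), because $\|v_k(t')\|\le2$. Otherwise it reduces the second line of (13) to the first.

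Put $t''=\max(t',t_k)$. We first check that
$$K\|v_k(t'')\|\le\tfrac12Be^{-\sigma(t''-t_k)}. \tag{14}$$
If $t'>t_k$, this follows from $\|v_k(t')\|\le2$ and the choice of $B$. If $t'\le t_k$, depth $k$ has drifted freely until $t_k$. The induction hypothesis and (11) then give
$$\|v_k(t_k)\|\le R+\sum_{j<k}\|v_j(t_k)\|\le R+\frac B{e^{\sigma h}-1}+DRBe^{-\sigma\ell}\le\frac B{2K}.$$

While depth $k$ is active, the forcing term in (12) has norm at most $\|H\|Be^{-\sigma h}e^{-\sigma(t-t_k)}$. Variation of constants and (14) give
$$\|v_k(t)\|\le\Big(\frac12+\frac{K\|H\|}\sigma e^{-\sigma h}\Big)Be^{-\sigma(t-t_k)}\le Be^{-\sigma(t-t_k)}.$$
This proves (13).

Summing (13) gives $\|e_k(t)\|\le2B$ for $t\ge t_k$, while $\|e_k(t)\|\le R$ for $t<t_k$. By (11),
$$\|\Phi(t,t')\|\le e^{3\sigma\ell/2}\qquad(0\le t'\le t\le\Pi).$$
For a full period, the second line of (13) applies at every depth, so
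$$\|\Phi(\Pi,0)\|\le6KDR^2e^{-\sigma\ell}\le e^{-\sigma\ell/2}\le\tfrac12.$$
Any time interval consists of full periods and at most two partial ones. Hence $\Gamma\le e^{3\sigma\ell}=D^{3\sigma M}$. An interval of length at least $8\Pi$ contains seven full periods, so its transition matrix has norm at most $1/2$. Thus $\tau\le8\Pi\le CD$. ∎

**Remark 3.** Allow overshoot $D^C$ for a sufficiently large constant $C$. For regular agents, the best static settling time is $\Theta(D^\alpha/(\log D)^{\alpha-1})$, and the best switching one is $\Theta(D)$. Switching therefore gains more than a constant factor exactly when $\alpha>1$. A chain of three or more integrators with one control input is fragile. For it, static selection cannot achieve polynomial overshoot at all, whereas Algorithm 2 does.

## 6. Concluding Remarks

For regular linear agents, the optimal performance of static neighbor selection is determined, up to constants, by the depth of the network and the opening angle of the synchronization region. A weighted spanning tree attains it. For any agent satisfying Assumption 2, switching achieves linear settling time with polynomial overshoot exactly when the agent has no exponentially growing mode.

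Three static cases remain open: overshoots below the polynomial threshold of Theorem 1, the factor $\kappa$ in Theorem 2(ii), and borderline agents with $\operatorname{rank}H>1$. Both algorithms use hop counts, and Algorithm 2 also uses a common clock and the value of $D$. It would be of interest to replace this information by the relative-tempo measurements of [1].
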